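# Optimal Additive Memories for Softmax Attention and the Exact Cost of a Positive Linear Read-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is lost when softmax attention is replaced by positive linear attention, in dimension $d$ at inverse temperature $\beta=\kappa d$, for every $\kappa>0$. Linear attention imposes two restrictions: its state is a sum of data-independent features, and its read-out is a normalized inner product.

We show that the first restriction costs only polynomial factors. We construct an additive state of size $e^{dI(\kappa)}\,\mathrm{poly}(d,\beta,1/\epsilon)$, with $I$ explicit, from which a nonlinear read-out recovers attention to error $\epsilon$. No compression of the context achieves a smaller exponent.

The second restriction costs an exponential factor. The optimal number of nonnegative features for a linear read-out is $e^{d(I(\kappa)+\Delta(\kappa)+o(1))}$, where
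$$\Delta(\kappa)=\max_{|t|\le 1}\big\{\log(1+\kappa(1-t^2))-\kappa(1-t)\big\}>0 .$$
The lower bound covers all nonnegative feature maps, including biased and learned ones, at every fixed error below one.

## 1 Introduction

We study how large the state of linear attention must be to reproduce softmax attention. Softmax attention stores every key and value. Linear attention (Katharopoulos et al., 2020; Choromanski et al., 2021) stores only a sum of features of the tokens. Such sums can be computed by a parallel scan, merged across machines, discounted over time, and updated when a token is deleted.

A separate line of work compresses the key–value cache in a data-dependent way. For unit keys and queries at inverse temperature $\beta$, Chen et al. (2026a) show that $e^{\beta(1+o(1))}$ memory suffices at constant accuracy, up to logarithms of the context length. They also show that it is necessary when the dimension is polynomially larger than $\beta$. In comparison, the variance bound for Performer features asks for $e^{4\beta}$ features.

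Three questions remain open in this literature.

- **(Q1) The cost of an additive state.** The optimal cache compressions cluster and subsample the keys as they arrive. Can a sum of data-independent features be equally small?
- **(Q2) The best positive features.** Existing positive features are optimized within parametric families (Likhosherstov et al., 2022, 2023). What is the optimum over all nonnegative feature maps?
- **(Q3) The role of dimension.** The rate $e^\beta$ does not depend on $d$. What are the correct rates when $\beta$ is proportional to $d$, the regime in which softmax distinguishes $e^{\Theta(d)}$ keys?

**Overview of Our Theoretical Results.** For (Q1), we give an additive state that is optimal among all summaries of the context, up to polynomial factors (Theorems 3.1 and 4.1). For (Q2), we find the exact exponent of positive linear attention (Theorems 3.2 and 4.2). Both exponents are explicit functions of $\beta/d$, which answers (Q3).

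**Contributions.**

- We show that a random Gaussian query assigns every key, on average, at least $e^{-dI(\kappa)}$ times the weight that any unit query assigns it. This leads to an optimal summary that supports deletions and merging.
- We construct positive features with the optimal exponent by adding groups of correlated, truncated random features into single coordinates.
- We prove the matching lower bound from an inequality that compares Gaussian noise stability at three correlations.

**Notations.** We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\sigma$ for its uniform probability measure, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. Norms are Euclidean and logarithms are natural. Throughout, $K(x,y)=e^{\beta\langle x,y\rangle}$ and $\kappa=\beta/d$.

**Organization.** Section 2 defines the models and the exponents. Section 3 gives the constructions, and Section 4 shows that they are optimal. Appendices C and D contain the proofs.

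### 1.1 Related Work

**Linear Attention and Positive Features.** Choromanski et al. (2021) introduce positive random features (FAVOR+). Likhosherstov et al. (2022, 2023) reduce their variance by optimizing over exponential families, which gives FAVOR++ and its successors. Arora et al. (2024) prove memory lower bounds for recall. Opazo (2026) shows that nonnegative kernel attention needs exponentially many features on a three-token task. These works do not identify the optimal exponent for approximating softmax.

**Streaming Attention and Coresets.** Haris and Onak (2025) and Kochetkova et al. (2025) study the space complexity of attention. Chen et al. (2026a) and Liberty et al. (2026) obtain nearly tight bounds in high dimension, and Chen et al. (2026b) study bounded key–query similarity. The summaries of Chen et al. (2026a) and Liberty et al. have a better dependence on the accuracy than ours, but they are not additive. Our exponent $I(\kappa)$ also arises as a retrieval threshold for dense associative memories (Lucibello and Mézard, 2024).

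**Techniques We Build On.** Theorem 3.1 combines sensitivity sampling (Langberg and Schulman, 2010), multiple importance sampling (Veach and Guibas, 1995), precision sampling (Andoni et al., 2011), and Count-Min (Cormode and Muthukrishnan, 2005). It is related to hashing-based estimators (Charikar and Siminelakis, 2017). Devoto et al. (2025) score keys by Gaussian queries as a heuristic.

Theorem 3.2 uses superposition coding (Cover, 1972) and a truncation argument in the manner of Chatterjee and Diaconis (2018). Theorem 4.2 is a rectangle bound in the style of Razborov (1992). Its Gaussian inequality is related to the log-convexity bound of O'Donnell et al. (2014). We prove it by semigroup interpolation (Bakry et al., 2014), in the two-sided form used for Schrödinger bridges (Conforti, 2019).

## 2 Background: Softmax and Linear Attention

A *context* is a nonempty finite list $(y_j,v_j)_{j\le n}$ of keys $y_j\in\mathbb S$ and values $v_j\in\mathbb R^p$ with $\|v_j\|\le1$. For a query $x\in\mathbb S$,
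$$\operatorname{Attn}(x)=\frac{\sum_jK(x,y_j)v_j}{\sum_jK(x,y_j)} .$$
Keys and queries in the unit ball reduce to this case in dimension $d+2$, by padding keys in one new coordinate and queries in the other.

**Definition 2.1 (Additive Memory).** An additive memory of *width* $D$ has a random measurable feature map $\psi:\mathbb S\to[0,\infty)^D$, drawn independently of the context and query. Its state is
$$z=\sum_j\psi(y_j),\qquad U=\sum_j\psi(y_j)v_j^{\mathsf T}.$$
Its read-out $o(x)$ is a function of $x$, the state, and the randomness used to draw $\psi$. It has *error* at most $\epsilon$ if $\mathbb E\|o(x)-\operatorname{Attn}(x)\|\le\epsilon$ for every fixed query and every fixed context, of any length.

**Definition 2.2 (Positive Linear Attention).** Positive linear attention is an additive memory whose read-out is
$$o(x)=\frac{U^{\mathsf T}\phi(x)}{\langle z,\phi(x)\rangle},$$
where $\phi:\mathbb S\to[0,\infty)^D$ is drawn jointly with $\psi$, and $0/0=0$. We write $\widehat K(x,y)=\langle\phi(x),\psi(y)\rangle$.

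**The Exponents.** Let
$$F(\kappa)=\max_{|t|<1}\Big\{\kappa t+\tfrac12\log(1-t^2)\Big\}.$$
The maximizer $t_*=t_*(\kappa)\in(0,1)$ solves $t_*/(1-t_*^2)=\kappa$, and $F'=t_*$. Define
$$I(\kappa)=\kappa-F(\kappa),\qquad T=e^{dI(\kappa)},$$
$$W(\kappa)=\max_{|t|\le1}\big\{\kappa t+\log(1+\kappa(1-t^2))\big\}-F(\kappa)=I(\kappa)+\Delta(\kappa).\tag{2.1}$$

We have $\kappa(1-t_*)\le\frac12$ and $(1-t_*^2)^{-1}=1+\kappa t_*$. Hence
$$1\le T\le\min\{e^\beta,\ (e(1+\kappa))^{d/2}\}.$$

The objective in (2.1) is strictly concave. Its maximizer solves $1+\kappa(1-t^2)=2t$, so it equals
$$t_\circ=\frac{\sqrt{1+\kappa+\kappa^2}-1}{\kappa}\in(\tfrac12,1).$$
Thus $\Delta(\kappa)=\log(2t_\circ)-\kappa(1-t_\circ)$. This is positive, because the choice $t=1$ in (2.1) gives $I(\kappa)$. The choice $t=t_*$ gives
$$W(\kappa)\ge\tfrac12\log\frac{1+t_*}{1-t_*}.\tag{2.2}$$

**The Mehler Kernel.** For $0\le a<1$, let $M_a(X,\cdot)$ be the density of $N(aX,(1-a^2)I_d)$ with respect to $\gamma$. Explicitly,
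$$M_a(X,Y)=(1-a^2)^{-d/2}\exp\frac{2a\langle X,Y\rangle-a^2\|X\|^2-a^2\|Y\|^2}{2(1-a^2)} .$$
Composing two Gaussian channels gives the first identity below, and substitution gives the second:
$$\int M_a(X,\xi)M_b(\xi,Y)\,d\gamma(\xi)=M_{ab}(X,Y),\qquad M_{t_*}(\sqrt d\,x,\sqrt d\,y)=e^{-dF(\kappa)}K(x,y).\tag{2.3}$$

## 3 Additive Memories for Softmax Attention

**High-Level Overview.**

- Section 3.1 uses random Gaussian queries, called *probes*, to sample keys. A nonlinear read-out extracts the sample from an additive state and reweights it.
- Section 3.2 keeps the linear read-out. It saves width by letting many random features share a coordinate.

### 3.1 Nonlinear Read-Out

**Lemma 3.1 (Gaussian Probes Dominate Every Query).** Let $\xi\sim\gamma$ and $e(y)=M_{\sqrt{t_*}}(\sqrt d\,y,\xi)$. For all $x,y\in\mathbb S$,
$$\mathbb E\,e(x)e(y)=e^{-dF(\kappa)}K(x,y),\qquad\Big(\mathbb E\sqrt{e(x)e(y)}\Big)^2\ge e^{-\beta}K(x,y).$$
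Consequently, for every context, query and index $j$,
$$\frac{K(x,y_j)}{\sum_lK(x,y_l)}\le T\cdot\mathbb E\,\frac{e(y_j)}{\sum_le(y_l)} .$$

*Proof.* The proof is in Appendix D.1. ∎

The ratio on the right is a softmax weight for a query proportional to $\xi$. We now sample from these weights using only sums.

**Construction.** Let $d\ge2$, $\beta\ge1$ and $0<\epsilon<\frac12$. Round each key to a point within distance $\epsilon/\beta$ in a finite set $\mathcal Y\subset\mathbb S$. A normalized grid gives such a set with $\log|\mathcal Y|=O(d\log(d\beta/\epsilon))$. Set
$$R=\lceil T/\epsilon^2\rceil,\quad L=\log(R|\mathcal Y|/\epsilon),\quad B=\lceil10L/\epsilon\rceil,\quad H=\lceil2L\rceil .$$

For each $i\le R$, independently draw:

- a copy $e_i$ of the function $e$;
- uniform variables $u_i(y)\in(0,1)$, for $y\in\mathcal Y$;
- $H$ uniformly random hash functions from $\mathcal Y$ to $B$ buckets.

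Put
$$g_i(y)=\Big\lceil\frac{e_i(y)}{\epsilon\min_{\mathbb S}e_i}\Big\rceil,\qquad w_i(y)=\Big\lceil\frac{g_i(y)}{u_i(y)}\Big\rceil .$$
For each $i$, the feature map has the coordinate $g_i(y)$. For each of the $H$ hash functions and each bucket, it also has the coordinate $w_i(y)\mathbf 1\{y\text{ falls in the bucket}\}$.

The read-out has three steps.

1. Read $Z_i=\sum_jg_i(y_j)$ from $z$. Let $\hat f_i(y)$ be the smallest entry of $z$ among the $H$ buckets of probe $i$ that contain $y$.
2. Select the pair $(i,y)$ if $\hat f_i(y)\ge Z_i$. In that case, let $\hat v_i(y)$ be the row of $U$ for the minimizing bucket, divided by $\hat f_i(y)$.
3. With $Q(y)=\sum_ig_i(y)/Z_i$, output
$$o(x)=\frac{\sum_{(i,y)\text{ selected}}K(x,y)\hat v_i(y)/Q(y)}{\sum_{(i,y)\text{ selected}}K(x,y)/Q(y)},$$
or $0$ if nothing is selected.

**Theorem 3.1 (Optimal Additive Memory).** This additive memory has error at most $32\epsilon$ and width
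$$O\big(T\,d^2\epsilon^{-3}\log^2(d\beta/\epsilon)\big).$$
With probability at least $1-2\epsilon$, all its features are integers with $\mathrm{poly}(d,\beta,\log(1/\epsilon))$ bits.

*Proof.* The proof is in Appendix D.2. ∎

**Remark 3.1 (Deletions, Decay and Bits).** The proof allows arbitrary nonnegative token weights, so the guarantee survives deletion and discounting. For $n$ unweighted tokens with values rounded to accuracy $\epsilon$, the state occupies $T\cdot\mathrm{poly}(d,p,\beta,1/\epsilon)\log(2n)$ bits on the event in the theorem.

**Remark 3.2 (Read-Out Time).** The read-out need not enumerate $\mathcal Y$. For each bucket, add one counter per bit of the key's label. This multiplies the width by $O(L)$. On the event $\mathcal E$ of Appendix D.2, a selected key owns more than half the mass of its minimizing bucket, so bitwise majority identifies it. The read-out then takes time polynomial in the size of the state.

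### 3.2 Linear Read-Out

**Theorem 3.2 (Optimal Positive Features).** Fix $\kappa,\eta>0$ and let $\beta=\kappa d$. There are random nonnegative feature maps of width $O(e^{d(W(\kappa)+2\eta)})$ such that
$$\sup_{x,y\in\mathbb S}\ \mathbb E\,\big|\widehat K(x,y)/K(x,y)-1\big|\to0\qquad(d\to\infty).$$
The error of the resulting positive linear attention tends to zero.

*Proof Sketch.* We split the Performer integral according to the size of the projection of the frequency on the query. Within each part, we add groups of truncated features into single coordinates. This creates nonnegative cross terms. We correlate the frequencies within a group so that, by (2.3), the mean of the cross terms is at most a small multiple of $K(x,y)$ for every pair $x,y$. Appendix D.3 has the full proof. ∎

## 4 Theoretical Analysis

We prove two lower bounds:

1. No summary of the context improves on the exponent $I$.
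2. No positive linear attention improves on the exponent $W$.

### 4.1 Arbitrary Summaries

**Theorem 4.1 (Memory Lower Bound).** Let $d\ge2$ and $n=\lfloor T/(16\sqrt{1+\beta})\rfloor$. Suppose a randomized scheme encodes contexts of length $n$ with values in $\{\pm1\}$ into $b$ bits. If it answers each fixed query with expected error at most $1/4$, then $b\ge n/22$. This holds even with free shared randomness.

*Proof.* Appendix D.4 gives the argument, which is the usual reduction from the index problem. ∎

### 4.2 Positive Linear Attention

Let $\theta(u)=(1-u)/(1+u)$.

**Lemma 4.1 (Three Correlations).** Let $f,g:\mathbb R^d\to[0,1]$ be measurable, and let
$$k(u)=\iint f(X)g(Y)M_u(X,Y)\,d\gamma(X)\,d\gamma(Y).$$
For $0\le\tau'<\tau<1$ and $\alpha=\theta(\tau)/\theta(\tau')$,
$$k(\tau)\le k(\tau')^\alpha\,k(0)^{(1-\alpha)/2}.$$

*Proof.* The proof is in Appendix D.5. ∎

**Theorem 4.2 (Width Lower Bound).** Fix $\kappa>0$ and $\epsilon\in(0,1)$, and let $\beta=\kappa d$. If positive linear attention of width $D_d$ has error at most $\epsilon$, then
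$$\liminf_{d\to\infty}\frac1d\log D_d\ge W(\kappa).$$
This holds already for scalar values in $\{0,1\}$.

*Proof Sketch.* We hide one key of value $1$ among two populations of keys of value $0$. Finding it forces one lower bound and two upper bounds on integrals of the normalized kernel. We split the kernel into rectangles, place the sphere on a thin shell in Gaussian space, and apply Lemma 4.1. A suitable shell, with radius larger than the typical radius $\sqrt d$, gives exactly $W(\kappa)$. Appendix D.6 has the full proof. ∎

**Remark 4.1 (Multiple Heads).** The bound also holds for the total width of separately normalized positive heads that are mixed with query-dependent convex weights. This is shown at the end of Appendix D.6.

Theorems 3.2 and 4.2 together give the following.

**Corollary 4.2.1 (Exact Exponent).** For every $\kappa>0$ and $\epsilon\in(0,1)$, the smallest width of positive linear attention with error at most $\epsilon$ is
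$$e^{d(W(\kappa)+o(1))}=T\,e^{d(\Delta(\kappa)+o(1))}.$$

## 5 Conclusion and Discussion

At constant accuracy, a sum of nonnegative, data-independent features is as small as any compressed cache, up to polynomial factors. Requiring a positive linear read-out multiplies the optimal size by $e^{d(\Delta(\kappa)+o(1))}$. The formula for $t_\circ$ gives $\Delta(\kappa)\sim\kappa/4$ as $\kappa\to0$, and $\Delta(\kappa)\to\frac12\log(4/e)$ as $\kappa\to\infty$.

**Comparing with Existing Works.** The table lists exponents per dimension. The FAVOR columns give the exponent of the worst-case relative second moment of one feature, which sets the width in a variance analysis. They are computed from Theorems 3.2 and 3.3 of Likhosherstov et al. (2022).

| $\kappa$ | FAVOR+ | FAVOR++ | Optimal positive linear, $W$ | Optimal overall, $I$ |
|---|---|---|---|---|
| 1/4 | 1 | 0.470 | 0.268 | 0.220 |
| 1 | 4 | 0.953 | 0.736 | 0.623 |
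| 4 | 16 | 1.570 | 1.390 | 1.224 |

The dimension-free rate $e^{\beta(1+o(1))}$ for data-dependent caches has exponent $\kappa$. This exceeds $I(\kappa)$ for every $\kappa>0$.

**Limitations and Future Work.** Appendix B lists what our results leave open.

# Supplementary Material

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $K,\ \widehat K$ | Softmax kernel and feature kernel |
| $I,\ T=e^{dI}$ | Optimal exponent and size for arbitrary summaries |
| $W=I+\Delta$ | Optimal exponent of positive linear attention |
| $t_*,\ t_\circ$ | Maximizers defining $F$ and $W$ |
| $M_a$ | Mehler kernel |
| $\Lambda(b)$ | $\int e^{b\langle x,y\rangle}d\sigma(y)$, which does not depend on $x\in\mathbb S$ |

## B Limitations and Future Work

The dependence on $\epsilon$ in Theorem 3.1 is not optimized. Our guarantees concern queries and contexts chosen independently of the features. We measure the state, and do not count the description of the feature map or the time to evaluate it.

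Theorem 4.2 uses nonnegativity and contexts of unbounded length. The optimal exponent of a linear read-out remains open for signed features and for a prescribed context length.

## C Supplementary Theoretical Backgrounds

**Lemma C.1 (Spherical Partition Function).**

1. For $d\ge2$, we have $\Lambda(\beta)\le\sqrt{1+\beta}\;e^{dF(\beta/d)}$.
2. For fixed $k>0$, we have $d^{-1}\log\Lambda(kd)\to F(k)$. Under the law proportional to $e^{kd\langle x,y\rangle}d\sigma(y)$, the inner product $\langle x,y\rangle$ tends to $t_*(k)$ in probability.

*Proof.* The radial function $\xi\mapsto\int e^{\langle\xi,y\rangle}d\sigma(y)$ equals its own Laplacian. So $A=(\log\Lambda)'$ satisfies
$$A'(b)=1-A(b)^2-(d-1)A(b)/b.$$
Since $A'$ is a variance, it is nonnegative. This gives $A(b)\le t_*(b/(d-1))$. Integrating, and writing $t=t_*(\beta/(d-1))$, we get
$$\log\Lambda(\beta)\le(d-1)F\Big(\frac\beta{d-1}\Big)=\beta t+\frac{d-1}2\log(1-t^2)\le dF(\beta/d)-\frac12\log(1-t^2).$$
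Part 1 follows from $(1-t^2)^{-1}\le1+\beta/(d-1)$.

Part 2 is Laplace's method. Under $\sigma$, the inner product has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d=e^{o(d)}$. ∎

We also use the following bound. Suppose $\widehat N=o\widehat Z$, $\|o\|\le1$ and $Z>0$. Then $Zo-N=o(Z-\widehat Z)+\widehat N-N$, so
$$\|o-N/Z\|\le\big(\|\widehat N-N\|+|\widehat Z-Z|\big)/Z.\tag{C.1}$$

## D Proofs of Main Text

### D.1 Lemma 3.1

The first identity follows from (2.3).

The quantity $\mathbb E\sqrt{e(x)e(y)}$ is the Bhattacharyya coefficient of two Gaussians with covariance $(1-t_*)I_d$ and means $\sqrt{t_*d}\,x$ and $\sqrt{t_*d}\,y$. Its square is
$$\exp\Big(-\frac{t_*d\,\|x-y\|^2}{4(1-t_*)}\Big)=\exp\Big(-\frac{1+t_*}2\,\beta\,(1-\langle x,y\rangle)\Big)\ge e^{-\beta}K(x,y).$$

Finally, Cauchy–Schwarz gives
$$e^{-\beta}K(x,y_j)\le\mathbb E\frac{e(y_j)}{\sum_le(y_l)}\cdot\mathbb E\Big[e(x)\sum_le(y_l)\Big].$$
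The last factor equals $e^{-dF(\kappa)}\sum_lK(x,y_l)$. Rearranging proves the claim. ∎

### D.2 Theorem 3.1

Rounding the keys changes each attention weight by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$, and so changes the output by at most $4\epsilon$. We work with the rounded keys.

Let $\mu(y)$ be the total weight of tokens with key $y$, and let $\bar v(y)$ be their mean value (zero if there are none). Fix $x$, abbreviate $K(y)=K(x,y)$, and put
$$Z=\sum_y\mu(y)K(y),\qquad p_i(y)=\frac{\mu(y)g_i(y)}{Z_i},\qquad f_i(y)=\mu(y)w_i(y).$$
Each $p_i$ is a probability vector, and $\sum_ip_i(y)=\mu(y)Q(y)$. Since $g_i\ge1/\epsilon$,
$$\frac{p_i(y)}{u_i(y)}\le\frac{f_i(y)}{Z_i}\le(1+\epsilon)\frac{p_i(y)}{u_i(y)}.\tag{D.1}$$

**Step 1: an ideal estimator.** For a function $h$ with $\|h(y)\|\le1$, let
$$X_h=\sum_{i,y}\mathbf 1\{u_i(y)\le p_i(y)\}\,K(y)h(y)/Q(y).$$
Given the probes, the terms are independent, and those for key $y$ have total mean $\mu(y)K(y)h(y)$.

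Let $b(y)=\mathbb E\sqrt{e(x)e(y)}$. Call $y$ *good* if $\sum_i\sqrt{e_i(x)e_i(y)}\ge Rb(y)/2$. Lemma 3.1 gives $\mathbb E\,e(x)e(y)\le Tb(y)^2$. By Chebyshev's inequality, $y$ fails to be good with probability at most $4T/R\le4\epsilon^2$.

Let
$$V=\sum_ie_i(x)\sum_{y'}\mu(y')e_i(y'),\qquad\text{so that}\qquad\mathbb EV=RZe^{-dF(\kappa)}.$$
Each $g_i$ lies between a multiple of $e_i$ and twice that multiple. For good $y$, Cauchy–Schwarz and Lemma 3.1 therefore give
$$Q(y)\ge\frac12\sum_i\frac{e_i(y)}{\sum_{y'}\mu(y')e_i(y')}\ge\frac{R^2b(y)^2}{8V}\ge\frac{R^2K(y)}{8Ve^\beta}.$$

The good keys thus contribute conditional variance at most
$$\sum_{y\text{ good}}\mu(y)K(y)^2/Q(y)\le8ZVe^\beta/R^2.$$
The mean of the right side is $8TZ^2/R\le8\epsilon^2Z^2$. The other keys contribute expected absolute deviation at most $8\epsilon^2Z$. Hence
$$\mathbb E\Big\|X_h-\sum_y\mu(y)K(y)h(y)\Big\|\le(\sqrt8\,\epsilon+8\epsilon^2)Z\le7\epsilon Z.\tag{D.2}$$

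**Step 2: hash collisions.** Let $\mathcal E$ be the event that
$$f_i(y)\le\hat f_i(y)\le f_i(y)+\epsilon Z_i\quad\text{for all }i,y.$$
The lower bound always holds. For the upper bound, condition on the probes and define
$$\Gamma_i=\sum_y\min\Big\{1,\frac{2p_i(y)}{\epsilon u_i(y)}\Big\}.$$
For uniform $u$, we have $\mathbb E\min\{1,c/u\}\le c(1+\log_+(1/c))$. The entropy of $p_i$ is at most $\log|\mathcal Y|$, so
$$\mathbb E\Gamma_i\le\frac2\epsilon(1+\log|\mathcal Y|)\le\frac{2L}\epsilon.$$
The summands are independent and lie in $[0,1]$, so $\mathbb Ee^{\Gamma_i}\le e^{4L/\epsilon}$. Therefore all $\Gamma_i$ are at most $5L/\epsilon$, except with probability at most $Re^{-L}\le\epsilon$.

Now condition also on the $u_i$. If the other keys in a bucket of $y$ have mass above $\epsilon Z_i$, then by (D.1) their terms in $\Gamma_i$ sum to at least $1$. By Markov's inequality this has probability at most $\Gamma_i/B\le\frac12$, independently for each hash function. A union bound gives
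$$\mathbb P(\mathcal E^c)\le\epsilon+R|\mathcal Y|2^{-H}\le2\epsilon.$$

**Step 3: comparison.** On $\mathcal E$, (D.1) shows that
$$u_i(y)\le p_i(y)\ \Longrightarrow\ (i,y)\text{ is selected}\ \Longrightarrow\ u_i(y)\le(1+4\epsilon)p_i(y).$$
A selected key owns at least a $1-\epsilon$ fraction of its minimizing bucket. Hence $\|\hat v_i(y)-\bar v(y)\|\le2\epsilon$.

Let $Y$ be the sum of $K(y)/Q(y)$ over pairs with $p_i(y)<u_i(y)\le(1+4\epsilon)p_i(y)$. Then $\mathbb EY\le4\epsilon Z$. On $\mathcal E$, the numerator $\widehat N$ and denominator $\widehat Z$ of the read-out satisfy
$$\|\widehat N-X_{\bar v}\|\le Y+2\epsilon X_1,\qquad|\widehat Z-X_1|\le Y.$$
By (C.1) and (D.2), the event $\mathcal E$ contributes at most $(14+8+2)\epsilon$ to the expected error. The output always lies in the unit ball, so $\mathcal E^c$ contributes at most $4\epsilon$. Adding the rounding error gives $32\epsilon$.

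**Step 4: size.** The width is $R(1+HB)$, and $L=O(d\log(d\beta/\epsilon))$.

With probability at least $1-2\epsilon$, every probe satisfies $\|\xi_i\|\le\sqrt d+\sqrt{2L}$, and every $u_i(y)$ is at least $e^{-L}$. Moreover,
$$\log\frac{\max_{\mathbb S}e_i}{\min_{\mathbb S}e_i}=\frac{2\sqrt{t_*d}\,\|\xi_i\|}{1-t_*}\le4(1+\kappa)\sqrt d\,\|\xi_i\|.$$
These bounds give the stated bit length. ∎

### D.3 Theorem 3.2

Write $W=W(\kappa)$ and $F=F(\kappa)$. Choose $\delta>0$ small in terms of $\kappa$ and $\eta$, with $2/\delta$ an integer. Constants in $O(\delta)$ depend only on $\kappa$. All $o(1)$ terms are uniform in $x,y$.

**Step 1: levels.** Let $P(x;\omega)=\exp(\sqrt\beta\langle\omega,x\rangle-\beta/2)$ be the Performer feature. Then
$$P(x;\omega)P(y;\omega)\,d\gamma(\omega)=K(x,y)\,d\nu(\omega),\qquad\nu=N(\sqrt\beta(x+y),I_d).$$

For each level $s\in\{0,\delta,2\delta,\dots,2\}$, put $t=s-1$ and $c^2=1+2\kappa s$. Define a query window, a key window and a norm window by
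$$\frac{\langle\omega,x\rangle}{\sqrt\beta}\in\Big[s-\frac\delta2,s+\frac\delta2\Big),\qquad\Big|\frac{\langle\omega,y\rangle}{\sqrt\beta}-s\Big|\le\delta,\qquad\Big|\frac{\|\omega\|^2}d-c^2\Big|\le(2\kappa+1)\delta.$$
Let $\pi_s$ be the $\nu$-probability that all three hold, and let $s_0=1+\langle x,y\rangle$.

Under $\nu$, both normalized projections concentrate at $s_0$, and $\|\omega\|^2/d$ concentrates at $1+2\kappa s_0$. The query windows partition $[-\delta/2,2+\delta/2)$. Hence
$$\sum_s\pi_s=1-o(1),\qquad\pi_s=o(1)\ \text{ if }|s-s_0|>\delta.\tag{D.3}$$

**Step 2: the features of one level.** Define
$$f(x;\xi)=c^{d/2}e^{-(c^2-1)\|\xi\|^2/4}\,P(x;c\xi)\,\mathbf 1\{c\xi\text{ lies in the query and norm windows}\}.$$
Define $g(y;\xi)$ in the same way, using the key window. For $\xi\sim\gamma$, a change of variables gives $\mathbb Efg=\pi_sK(x,y)$. On their supports, both $f$ and $g$ equal $(c^de^{\beta t})^{1/2}e^{O(\delta d)}$.

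Let $a=\sqrt\kappa\,s/c$. Then
$$c^2(1-a^2)=1+\kappa(1-t^2),\tag{D.4}$$
so $1-a^2\ge1/(1+4\kappa)$. On the support of $f$, we have $\langle\xi,x\rangle=(a+O(\delta))\sqrt d$ and $\|\xi\|^2=(1+O(\delta))d$. There, $M_a(\sqrt d\,x,\xi)=(1-a^2)^{-d/2}e^{O(\delta d)}$. Consequently, for all $\xi$,
$$f(x;\xi)\le\big(c^de^{\beta t}(1-a^2)^d\big)^{1/2}e^{O(\delta d)}M_a(\sqrt d\,x,\xi).\tag{D.5}$$
The same bound holds for $g$, with $y$ in place of $x$.

Set
$$D_0=\lceil e^{d(W+2\eta)}\rceil,\qquad m=\lceil c^de^{-d(W+\eta)}\rceil .$$
Both $c$ and $a$ increase with $s$. At $s=1+t_*$ they satisfy $c^2=(1+t_*)/(1-t_*)$ and $a^2=t_*$. By (2.2), $m>1$ therefore implies $s>1+t_*$ and $a^2>t_*$. Put $r=\sqrt{t_*}/a$ if $m>1$, and $r=0$ otherwise.

For $i\le D_0$ and $l\le m$, let $\xi_{il}=r\zeta_i+\sqrt{1-r^2}\,\zeta_{il}$, where all the $\zeta$'s are independent standard Gaussians. The level contributes the $D_0$ coordinates
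$$\phi_i(x)=\frac1{D_0m}\sum_lf(x;\xi_{il}),\qquad\psi_i(y)=\sum_lg(y;\xi_{il}).$$
The total width over all levels is $(2/\delta+1)D_0$.

**Step 3: cross terms.** Suppose $m>1$. The terms of $\sum_i\phi_i\psi_i$ with two different indices $l$ are nonnegative. Since $a^2r^2=t_*$, equations (D.5) and (2.3) bound their total mean by
$$(m-1)\,c^de^{\beta t}(1-a^2)^d\,e^{-dF+O(\delta d)}K(x,y).$$
By (D.4) and the choice of $m$, this is at most
$$K(x,y)\exp\Big(d\big[\kappa t+\log(1+\kappa(1-t^2))-F-W-\eta+O(\delta)\big]\Big).$$
By (2.1), it is $o(1)K(x,y)$.

**Step 4: diagonal terms.** Let $X_{il}=f(x;\xi_{il})g(y;\xi_{il})/K(x,y)$. We show that the average of the $X_{il}$ is within $o(1)$ of $\pi_s$ in $L^1$. By (D.3), we may assume $|s-s_0|\le\delta$. Then $X_{il}\le c^de^{O(\delta d)}$.

Given the $\zeta_i$, the $X_{il}$ are independent. The expected conditional variance of their average is at most $c^de^{O(\delta d)}/(D_0m)=o(1)$. It remains to treat the average of the i.i.d. variables $\bar X_i=\mathbb E[X_{i1}\mid\zeta_i]$. These are constant if $r=0$, so assume $m>1$.

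Without the windows, $X_{i1}$ is the density of $N(\sqrt\beta(x+y)/c,\,c^{-2}I_d)$ with respect to $\gamma$, evaluated at $\xi_{i1}$. Therefore $\bar X_i\le\ell(\zeta_i)$, where $\ell=d\nu'/d\gamma$ and
$$\nu'=N\big(r\sqrt\beta(x+y)/c,\ vI_d\big),\qquad v=1-\frac{2\kappa sr^2}{c^2}=1-\frac{2t_*}s\ge\frac{1-t_*}{1+t_*}.$$
Under $\nu'$, the variable $d^{-1}\log\ell$ concentrates at
$$-\frac12\log v+\frac12\Big(v+\frac{2\kappa s_0r^2}{c^2}-1\Big)=-\frac12\log v+O(\delta).$$
By (2.2), this is at most $W+O(\delta)$. Hence
$$\mathbb E\big[\bar X_i\mathbf 1\{\bar X_i>e^{d(W+\eta)}\}\big]\le\nu'\big(\ell>e^{d(W+\eta)}\big)=o(1).$$
After removing this part, the average has variance at most $e^{d(W+\eta)}/D_0=o(1)$.

**Step 5: conclusion.** Summing over the finitely many levels and using (D.3) gives $\mathbb E|\widehat K/K-1|=o(1)$. By (C.1), the attention error is at most twice the supremum of this quantity over $x,y$. ∎

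### D.4 Theorem 4.1

Draw independent uniform keys $y_j$ and independent uniform signs $v_j$. By Lemma C.1,
$$\mathbb E|\operatorname{Attn}(y_j)-v_j|\le2n\Lambda(\beta)e^{-\beta}\le\frac{2n\sqrt{1+\beta}}T\le\frac18 .$$
The answer to the query $y_j$ is therefore within $3/8$ of $v_j$ in expectation. So its sign equals $v_j$ with probability at least $5/8$.

Condition on the keys and the shared randomness. The signs are independent, so the mutual informations between the encoding and the individual $v_j$ sum to at most $b$ bits. By Fano's inequality, each is at least $1-h_2(3/8)>1/22$, where $h_2$ is the binary entropy in bits. ∎

### D.5 Lemma 4.1

Let $P_s$ be the Ornstein–Uhlenbeck semigroup, which has kernel $M_{e^{-s}}$ and generator $\mathcal L=\nabla^2-X\cdot\nabla$. It is self-adjoint in $L^2(\gamma)$, and $\nabla P_sf=e^{-s}P_s\nabla f$.

Replace $f$ by $P_c(c+(1-c)f)$, and likewise $g$. These converge to $f$ and $g$ in $L^2(\gamma)$ as $c\downarrow0$. So we may assume that $f$ and $g$ are smooth, have bounded derivatives, and take values in $[c,1]$.

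Fix $u=e^{-S}\in(0,1)$. For $s\in[0,S]$, let $f_s=P_sf$ and $g_s=P_{S-s}g$, and define
$$a(s)=\int\frac{\|P_s\nabla f\|^2}{f_s}\,g_s\,d\gamma,\qquad b(s)=\int\frac{\|P_{S-s}\nabla g\|^2}{g_s}\,f_s\,d\gamma .$$
Gaussian integration by parts and the AM–GM inequality give, for every $s$,
$$k'(u)=\int\langle P_s\nabla f,P_{S-s}\nabla g\rangle\,d\gamma\le\frac{a(s)+b(s)}2.\tag{D.6}$$

For $s'>s$, Cauchy–Schwarz gives
$$\frac{\|P_{s'}\nabla f\|^2}{f_{s'}}\le P_{s'-s}\Big(\frac{\|P_s\nabla f\|^2}{f_s}\Big).$$
Integrating against $g_{s'}$ shows that $a$ is nonincreasing.

Let $A(s)=\int g_sf_s\log f_s\,d\gamma$. Then
$$A'(s)=\int\big[(1+\log f_s)\mathcal Lf_s-\mathcal L(f_s\log f_s)\big]g_s\,d\gamma=-e^{-2s}a(s).$$
We have $A(0)\le0$. Jensen's inequality for the probability measure $gf_S\,d\gamma/k(u)$ gives $-A(S)\le k(u)\log(\int g\,d\gamma/k(u))$.

Both $a(s)$ and $e^{-2s}$ are nonincreasing. Chebyshev's integral inequality therefore yields
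$$\frac{1-u^2}2\cdot\frac1S\int_0^Sa(s)\,ds\le\int_0^Se^{-2s}a(s)\,ds\le k(u)\log\frac{\int g\,d\gamma}{k(u)}.$$
By symmetry, the same outer inequality holds with $b$ and $f$ in place of $a$ and $g$. Adding the two and using (D.6), we get
$$(1-u^2)k'(u)\le k(u)\log\frac{k(0)}{k(u)^2}.$$

Put $h(u)=\log(\sqrt{k(0)}/k(u))$. The last inequality reads $h'+2h/(1-u^2)\ge0$. Since $\theta'/\theta=-2/(1-u^2)$, the ratio $h/\theta$ is nondecreasing. Thus $h(\tau)\ge\alpha h(\tau')$, which is the claim. ∎

### D.6 Theorem 4.2

We may restrict to dimensions in which $D=D_d\le e^{dW}$, where $W=W(\kappa)$. Set
$$t=t_\circ,\qquad\tau=\frac{1-t}{2t},\qquad\rho=\frac{1-\tau}{1-t},\qquad\lambda(u)=\frac{\rho u}{1-u^2},\qquad\eta=\frac{1-\epsilon}5 .$$
Then $0<\tau<\frac12$ and $\lambda(\tau)=1/(1+t)$. Since $\kappa=(2t-1)/(1-t^2)$,
$$\kappa+\lambda(\tau)=\frac t{1-t^2},\qquad\text{that is,}\qquad t_*(\kappa+\lambda(\tau))=t.\tag{D.7}$$
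Fix $\tau'\in(0,\tau)$ and $\delta>0$.

**Step 1: the contexts.** For $u\in[0,1)$, define
$$d\nu_u^x(y)=\frac{e^{\lambda(u)d\langle x,y\rangle}}{\Lambda((\kappa+\lambda(u))d)}\,d\sigma(y),\qquad\text{so that}\qquad\int K(x,y)\,d\nu^x_u(y)=1.$$
Draw $x\sim\sigma$, and then draw $y$ from $K(x,\cdot)\nu_\tau^x$. Both marginals are uniform. By (D.7) and Lemma C.1, $\langle x,y\rangle\to t$ in probability.

Consider the measure on tokens that has two parts:

- an atom of mass $1/K(x,y)$ at the key $y$, with value $1$;
- the key measure $\eta(\nu_0^x+\nu_{\tau'}^x)$, with value $0$.

Draw $n$ independent tokens from its normalization, and let $n\to\infty$. By the strong law of large numbers, exact attention tends to $1/(1+2\eta)$.

Let $h(x)=\int\widehat K(x,\cdot)\,d(\nu_0^x+\nu^x_{\tau'})$. Put $G(x,\cdot)=\widehat K(x,\cdot)/h(x)$ if $0<h(x)<\infty$, and $G(x,\cdot)=0$ otherwise. The output of linear attention tends almost surely to
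$$\frac{G(x,y)}{G(x,y)+\eta K(x,y)}.$$
This includes the two degenerate cases. If $h(x)=\infty$, the limit is $0$. If $h(x)=0$, then $\widehat K(x,y)=0$ almost surely, and the output is $0$.

The contexts are independent of the features. The error guarantee and bounded convergence therefore give
$$\mathbb E\frac G{G+\eta K}\ge1-2\eta-\epsilon=3\eta.$$
Fix a realization of the features for which this holds with the expectation over $x,y$ alone. The ratio is at most $\eta$ when $G<\eta^2K$. Together with the definition of $h$, this gives
$$\mathbb P(G\ge\eta^2K)\ge2\eta,\qquad\iint G\,d\nu_u^x\,d\sigma(x)\le1\quad\text{for }u\in\{0,\tau'\}.\tag{D.8}$$

**Step 2: rectangles.** Write $G(x,y)=\sum_{i\le D}f_i(x)g_i(y)$ with nonnegative factors, and discard terms that vanish almost everywhere. By (D.8) with $u=0$, we have $\iint G\,d\sigma\,d\sigma\le e^\beta$. So we can rescale to $\int f_i\,d\sigma=1$ and $\int g_i\,d\sigma\le e^\beta$.

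Let $C=W+\kappa+1$. By Markov's inequality, all $f_i(x)$ and $g_i(y)$ are at most $e^{Cd}$, except with probability at most $2e^{-d}$. When they are, the terms with a factor below $e^{-2Cd}$ sum to at most $De^{-Cd}\le e^{-d}K$.

Set each factor to zero where it lies outside $[e^{-2Cd},e^{Cd}]$. Elsewhere, round it down to a power of two. This splits each term into $O(d^2)$ weighted rectangles. Cap the weights at $w_{\max}=e^{\beta(t+\delta)}$. We obtain
$$G'(x,y)=\sum_{r\le D'}w_r\mathbf 1_{A_r}(x)\mathbf 1_{B_r}(y)\le G(x,y),\qquad D'=O(d^2D),\qquad w_r\le w_{\max}.$$

With probability $1-o(1)$, we have $K\le w_{\max}$. For large $d$, (D.8) thus gives $G'\ge\eta^2K/8$ with probability at least $\eta$. Writing $J(u)=\iint G'\,d\nu^x_u\,d\sigma(x)$, we conclude that
$$J(\tau)=\mathbb E[G'/K]\ge\eta^3/8,\qquad J(\tau')\le1,\qquad J(0)\le1.\tag{D.9}$$

**Step 3: lifting to Gaussian space.** Let $\mathcal A=\{X:\rho d\le\|X\|^2\le\rho d+1\}$. The chi-square density gives
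$$\gamma(\mathcal A)=\exp\Big(-\frac d2(\rho-1-\log\rho)+o(d)\Big).$$
For $X,Y\in\mathcal A$ with directions $x,y$, and fixed $u$,
$$M_u(X,Y)=(1-u^2)^{-d/2}\exp\big(\lambda(u)\,d\,(\langle x,y\rangle-u)+O(1)\big).$$

Lift $A_r$ and $B_r$ to the points of $\mathcal A$ with those directions. Let $k_r$ be the function in Lemma 4.1 for the indicators of the lifted sets, and let $k=\sum_rw_rk_r$. The radius and direction of a Gaussian vector are independent, so
$$k(u)=J(u)\,e^{d\Psi(u)+o(d)},\tag{D.10}$$
where
$$\Psi(u)=F(\kappa+\lambda(u))-u\lambda(u)-\tfrac12\log(1-u^2)-(\rho-1-\log\rho).$$

Lemma 4.1, Hölder's inequality and Cauchy–Schwarz give
$$k(\tau)\le k(\tau')^\alpha\Big(\sum_rw_r\sqrt{k_r(0)}\Big)^{1-\alpha}\le k(\tau')^\alpha\big(D'w_{\max}k(0)\big)^{(1-\alpha)/2}.$$
Here $2\alpha/(1-\alpha)=(1-\tau)(1+\tau')/(\tau-\tau')$. Substituting (D.9) and (D.10) yields
$$\liminf_{d\to\infty}\frac{\log D}d\ge-\kappa(t+\delta)+2\Psi(\tau)-\Psi(0)+(1-\tau)(1+\tau')\frac{\Psi(\tau)-\Psi(\tau')}{\tau-\tau'}.$$
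Letting $\delta\downarrow0$ and $\tau'\uparrow\tau$, we get
$$\liminf_{d\to\infty}\frac{\log D}d\ge-\kappa t+2\Psi(\tau)-\Psi(0)+(1-\tau^2)\Psi'(\tau).\tag{D.11}$$

**Step 4: evaluation.** By (D.7) and the envelope theorem, $\Psi$ has the same value and derivative at $\tau$ as the function
$$u\mapsto\kappa t+\frac12\log\frac{1-t^2}{1-u^2}+1+\log\rho-\frac\rho2\Big(\frac{1+t}{1+u}+\frac{1-t}{1-u}\Big).$$
Put $q=(1+t)/(1+\tau)=2t$. Then
$$\Psi(\tau)=\kappa t+\tfrac12\log(\rho q)+\tfrac12(1-\rho q),$$
$$(1-\tau^2)\Psi'(\tau)=\tfrac12(1-\tau)(\rho q-1),$$
$$\Psi(0)=F(\kappa)-\rho+1+\log\rho .$$
The right side of (D.11) therefore equals
$$\kappa t+\log q-F(\kappa)+\Big[\rho-\tfrac12(1+\tau)\rho q-\tfrac12(1-\tau)\Big].$$
The bracket vanishes, because $(1+\tau)q=1+t$ and $1-\tau=\rho(1-t)$. What remains is $\kappa t_\circ+\log(2t_\circ)-F(\kappa)=W(\kappa)$. ∎

**Proof of Remark 4.1.** Form $G_h$ for each head as in Step 1. Let $G=\sum_hc_h(x)G_h$, where the $c_h(x)$ are the mixing weights. The map $G\mapsto G/(G+\eta K)$ is concave, so $G$ satisfies (D.8). It is a sum of nonnegative product terms, and their number is at most the total width. Steps 2–4 apply unchanged. ∎
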